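# Rank estimation of a quantum system with unknown detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank penalized tomography assumes that the Pauli observables are measured exactly. We ask whether the rank of a state of $n$ qubits can still be found when the single-qubit measurements are unknown. Put $d_*=2^n-\lfloor 3\sqrt n\rfloor$. For $n\ge4$, the smallest rank compatible with the outcome probabilities is the true one, for almost every state of rank $d$ and all informationally complete detectors, if and only if $d\le d_*$. For $n\ge10$, the state and all the detectors are also determined, up to local unitaries and complex conjugation, if and only if $d<d_*$. Thus ten zero eigenvalues out of 1024 calibrate a ten-qubit experiment, and nine do not. The calibration errors need not be small. For particles of dimension $q$ the threshold is $q^n-\lfloor(q^2-1)\sqrt n\rfloor$. We deduce a rank penalized estimator which is consistent without any calibration.

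## I. Introduction

Quantum state tomography reconstructs a many-body state from repeated measurements. In the standard scheme each of $n$ qubits is measured along $x$, $y$ or $z$, and each of the $3^n$ settings is used $m$ times. Alquier, Butucea, Hebiri, Meziani and Morimae [1] showed how to read the rank $d$ from such data, by penalizing the rank in a least squares fit to the linear estimator. Their rank estimator is consistent, and their squared Frobenius error is of order $dn(4/3)^n/m$. Sharper error bounds have been obtained since [2, 3].

These results take the measured observables to be exactly the Pauli matrices. Real axes are tilted and real outcomes are sometimes misread, and systematic errors have been detected in ion trap data [4]. The rank is very sensitive to them. For almost every miscalibration, however small, the rank selected in [1] tends to $2^n$ as $m$ grows. This sensitivity suggests letting the rank penalty choose the calibration as well. Up to which rank does this work?

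Self-calibrating tomography was introduced for particular states and error parameters [5, 6]. Other approaches use several probe states [7] or sequences of gates [8]. The closest work is that of Roth, Wilkens, Hangleiter and Eisert [9], to whom the idea of trading low rank for calibration is due. They prove recovery when the data are linear in the calibration parameters and a restricted isometry property holds. They verify this property for Gaussian measurements, and treat imperfect Pauli measurements numerically. Their method spends of order $d2^n$ measured quantities on each active parameter, which limits the rank to about $2^n$ divided by the number of parameters. Jeanette *et al.* [10] carried out blind calibration on trapped ions, and asked how many errors, and of which types, can be recovered together.

In this paper we find the exact limit for errors which act separately on each particle. We assume only that the dimension of the particles is known and that the true detectors are informationally complete. Qubit detectors have $9n$ parameters beyond the choice of bases, while a kernel of dimension $k$ imposes $k^2$ equations on the state. We prove that a single equation in excess gives global uniqueness for almost every state.

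A parameter count alone does not exclude distant solutions. To exclude them, we study the second fundamental form of the set of miscalibrated states of rank $d$. This settles ranks up to half the dimension, and a duality between a state and its kernel settles the others. The strategy is modelled on work on secant varieties [11] and on generic global rigidity of frameworks [12].

Section II describes the model, and Section III states the two thresholds. The estimator is studied in Section IV and examples are given in Section V. Proofs are collected in the Appendix.

## II. Basic notation and setup

We consider $n$ particles of dimension $q\ge2$, in a state $\rho$ of rank $d$. We write
$$
D=q^n,\qquad k=D-d,\qquad p=q^2-1,\qquad \ell=np^2,\qquad d_*=D-\lfloor\sqrt\ell\rfloor .
$$
The detector of particle $j$ has finitely many settings $a$ and outcomes $r$. It is described by unknown $q\times q$ matrices $E^{j,a}_r\ge0$ with $\sum_rE^{j,a}_r=I$. The setting $\mathbf a$ produces the outcome $\mathbf r$ with probability
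$$
\mathbb P(\mathbf r\mid\mathbf a)={\rm Tr}\big(\rho\cdot E^{1,a_1}_{r_1}\otimes\dots\otimes E^{n,a_n}_{r_n}\big). \tag{1}
$$
The model of [1] is the case $q=2$, $E^{j,a}_{\pm1}=(I\pm\sigma_a)/2$. The detectors $E$ are *complete* if, for each $j$, the $E^{j,a}_r$ span the Hermitian $q\times q$ matrices. They are *unsharp* if all these matrices are positive definite.

An *explanation* is any pair $(\rho',E')$ giving the same probabilities as $(\rho,E)$. Its rank is that of $\rho'$, and $E'$ is not required to be complete. Since detector noise can be moved into the state, the explanations of interest are those of smallest rank.

Two pairs are *equivalent* if they differ by a unitary change of basis on each particle, possibly combined with complex conjugation of the state and of all detectors. Equivalent pairs give the same probabilities.

Let $\sigma_1,\dots,\sigma_p$ be a basis of the traceless Hermitian $q\times q$ matrices, and let $\sigma^j_\alpha$ act as $\sigma_\alpha$ on particle $j$. A star denotes the adjoint of a linear map for the Frobenius product. "Almost every" refers to Lebesgue measure on the manifold of states of rank $d$.

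## III. Identifiability of the model

Let $G$ be the group of maps $T=T_1\otimes\dots\otimes T_n$, where each $T_j$ is an invertible linear map of the Hermitian $q\times q$ matrices. We call $T$ *normalized* if each $T_j$ preserves the trace. We call it *trivial* if it is $X\mapsto UXU^\dagger$ or $X\mapsto UX^TU^\dagger$, with $U$ a product of one-particle unitaries.

Put $\mathbf P_j(X)=({\rm Tr}\,XE^{j,a}_r)_{a,r}$, so that the probabilities (1) form the tensor $(\bigotimes_j\mathbf P_j)(\rho)$. Call $\rho$ *concise* if it has operator Schmidt rank $q^2$ between each particle and the others.

If $\rho$ is concise and $E$ is complete, the $j$-th flattening of this tensor has the same range as $\mathbf P_j$, of dimension $q^2$. For any explanation, this range lies in that of $\mathbf P'_j$. Hence $\mathbf P'_j$ is injective and $\mathbf P_j=\mathbf P'_jT_j$ with $T_j$ invertible. Summing over the outcomes of one setting shows that $T_j$ preserves the trace. We have obtained the following.

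**Fact 1.** *Let $\rho$ be concise and $E$ complete. Every explanation has the form*
$$
\rho'=T(\rho),\qquad E'^{\,j,a}_r=(T_j^*)^{-1}(E^{j,a}_r), \tag{2}
$$
*for a unique normalized $T\in G$. It is equivalent to $(\rho,E)$ if and only if $T$ is trivial.*

Let $H\subset G$ consist of the maps $X\mapsto AXA^\dagger$ with $A=\bigotimes_jA_j$ invertible. These preserve rank and positivity. A linear map of the Hermitian $q\times q$ matrices can be written uniquely as $\sum_{\alpha,\beta=0}^pc_{\alpha\beta}\sigma_\alpha X\sigma_\beta$, with $c$ Hermitian and $\sigma_0=I$. Hence the Lie algebras of $G$ and $H$ satisfy $\mathfrak g=\mathfrak h\oplus\mathfrak p$, where $\mathfrak p$ is the $\ell$-dimensional space of maps
$$
L(X)=\sum_{j=1}^n\sum_{\alpha,\beta=1}^pc^j_{\alpha\beta}\,\sigma^j_\alpha X\sigma^j_\beta,\qquad c^j\text{ Hermitian}.
$$
For a Hermitian matrix $R$, let $Q$ be the projector on its kernel. The first order effect of a miscalibration on the zero eigenvalues is given by
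$$
\mu_R(L)=Q\,L(R)\,Q,\qquad L\in\mathfrak p .
$$

**Proposition 2.** *Let $n\ge4$ and $1\le d\le D$. On an open set of full measure in the Hermitian matrices of rank $d$, the matrix $R$ is concise and $\mu_R$ has rank $\min(\ell,k^2)$.*

This gives the threshold for the rank.

**Theorem 3.** *Let $n\ge4$ and $q\ge2$.*

1. *If $d\le d_*$, then for almost every state of rank $d$ and all complete detectors, no explanation has rank less than $d$.*
2. *If $d>d_*$ and the detectors are complete and unsharp, a nonempty open set of states of rank $d$ have an explanation of rank $d_*$.*

Our main result is that one more zero eigenvalue determines the state and the detectors.

**Theorem 4.** *Let $n\ge10$ and $q\ge2$.*

1. *If $d<d_*$, then for almost every state of rank $d$ and all complete detectors, every explanation of rank at most $d$ is equivalent to $(\rho,E)$.*
2. *If $d\ge d_*$ and the detectors are complete and unsharp, a nonempty open set of states of rank $d$ have an explanation of rank $d$ which is not equivalent to $(\rho,E)$. If moreover $k^2<\ell$, almost every state of rank $d$ has a continuum of pairwise inequivalent such explanations.*

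Note that $d<d_*$ is the same as $k^2>\ell$. In the first part of each theorem, the exceptional null set does not depend on the detectors.

## IV. Estimation procedure and error bounds

We now take $q=2$, with settings $x,y,z$ and outcomes $\pm1$. For each $\mathbf a$ we observe independent outcomes $\mathbf r^{\mathbf a,i}$, $1\le i\le m$, distributed as in (1).

### A. Linear estimator

The linear estimator of [1] is
$$
\hat\rho=\frac1{3^nm}\sum_{\mathbf a,i}\ \bigotimes_{j=1}^n\frac{I+3r^{\mathbf a,i}_j\sigma_{a_j}}2 .
$$
Define $\Lambda_E=\bigotimes_j\Lambda_{E,j}$ by
$$
\Lambda_{E,j}(X)=\frac12\Big({\rm Tr}(X)\,I+\sum_{a}{\rm Tr}\big(X(E^{j,a}_{1}-E^{j,a}_{-1})\big)\,\sigma_a\Big),
$$
and put $\tau=\Lambda_E(\rho)$. The probabilities (1) equal ${\rm Tr}\big(\tau\bigotimes_j(I+r_j\sigma_{a_j})/2\big)$, so $\tau$ determines them.

**Proposition 5.** *The following hold for every state.*

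1. *For all detectors, $\mathbb E\hat\rho=\tau$.*
2. *For all detectors, all Hermitian $A$ and all $x>0$, with $v=(2/3)^n/m$,*
$$
\mathbb P\big(|{\rm Tr}A(\hat\rho-\tau)|>\sqrt{2vx}\,\|A\|_F\big)\le2e^{-x}.
$$
3. *For almost all detectors, $\tau$ is invertible.*

The procedure of [1] counts the singular values of $\hat\rho$ above a threshold which tends to zero. Under almost every miscalibration it therefore selects the rank $2^n$ in the limit.

### B. Rank penalized estimator

We minimize over all states $R$ and all detectors $E'$:
$$
(\hat R,\hat E)\in\arg\min_{R,E'}\Big[\|\Lambda_{E'}(R)-\hat\rho\|_F^2+\nu\cdot{\rm rank}(R)\Big],\qquad\hat d={\rm rank}(\hat R). \tag{3}
$$
Let $\mathcal F_s$ be the compact set of matrices $\Lambda_{E'}(R)$ with ${\rm rank}(R)\le s$.

**Theorem 6.** *There is an absolute constant $C_0$ such that, for $0<\varepsilon<1$ and*
$$
\nu=C_0\Big(\frac43\Big)^n\,\frac{n+\log(m/\varepsilon)}m,
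$$
*the following holds for all states and detectors. With probability at least $1-\varepsilon$,*
$$
\|\Lambda_{\hat E}(\hat R)-\tau\|_F^2\le3\min_s\Big\{\min_{F\in\mathcal F_s}\|F-\tau\|_F^2+\nu s\Big\}\le3\nu d .
$$

Up to the term $\log m$, this is the rate of [1], now for the matrix $\tau$. Section III allows us to separate the state from the detectors.

**Corollary 7.** *Fix $\varepsilon$, take $\nu$ as in Theorem 6, and let $m\to\infty$. For almost every state of rank $d$ and all complete detectors:*

1. *if $n\ge4$ and $d\le d_*$, then $\mathbb P(\hat d=d)\to1$;*
2. *if $n\ge10$ and $d<d_*$, the distance from $(\hat R,\hat E)$ to the equivalence class of $(\rho,E)$ is $O_{\mathbb P}(m^{-1/2})$.*

## V. Examples

**Qubits.** The threshold takes the following values.

| $n$ | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|
| $2^n$ | 16 | 32 | 64 | 128 | 256 | 1024 |
| $d_*$ | 10 | 26 | 57 | 121 | 248 | 1015 |

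**Crosstalk.** A block of $b$ qubits is a particle with $q=2^b$, so arbitrary crosstalk inside blocks is covered. For twenty ions read out in ten pairs, 48 zero eigenvalues generically determine the state and the ten detectors, up to conjugation and a change of basis on each pair. With 47 they do not.

**Local noise.** An unknown invertible channel followed by a trusted complete measurement is a complete detector. So for $n\ge10$, $d<d_*$ and almost every $\rho$, the noisy state $(\bigotimes_j\mathcal N_j)(\rho)$ determines $\rho$ and the channels $\mathcal N_j$, up to equivalence, among inputs of rank at most $d$. The noisy state itself typically has full rank.

**Exceptional states.** The words "almost every" cannot be dropped. A product of mixed states has a pure explanation, with detectors which ignore their input. The Smolin state $(I+\sum_a\sigma_a^{\otimes4})/16$ is unchanged when $\sigma_x$ is multiplied by $t$ on one qubit and by $1/t$ on another, so it does not determine unsharp detectors.

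## VI. Conclusions

The rank penalty of [1] can replace the calibration of the detectors. For qubits, it does so for almost every state whose kernel has dimension greater than $3\sqrt n$, and this bound is exact.

Three limitations remain. Our proof of global uniqueness needs $n\ge10$, whereas the threshold for the rank holds from $n=4$. The constant in Corollary 7 depends on the state and on the detectors, and we do not bound it. Finally, the program (3) is not convex, and we give no efficient algorithm for it.

## VII. Appendix

**Conventions.** Let $\mathbb H(S)$ be the space of Hermitian matrices with range in $S$. Let $\mathcal V_d$ be the manifold of Hermitian matrices of rank $d$, of any signature and trace. The properties studied are invariant under positive scaling, so we may ignore the trace of a state.

For $R\in\mathcal V_d$ we write $S$ and $K$ for its range and kernel, $P$ and $Q$ for their projectors, and $R^+$ for its pseudo-inverse. The tangent space of $\mathcal V_d$ at $R$ is $W_R=\{X:QXQ=0\}$.

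The map $\Phi(L,R_1)=e^L(R_1)$ is defined on $\mathfrak p\times\mathcal V_d$. Its differential at $(0,R)$ has image
$$
\mathcal T_R=W_R+\mathfrak p(R)=W_R+\mathfrak g(R),\qquad{\rm codim}\,\mathcal T_R=k^2-{\rm rank}\,\mu_R .
$$
If $\mu_R$ maps onto $\mathbb H(K)$, then $\Phi$ is a submersion at $(0,R)$. If $\mu_R$ is injective, then $\Phi$ is an immersion there, and we call $R$ *rigid*. In that case $\Phi$ parametrizes a germ of manifold $\mathcal M_R$ with tangent space $\mathcal T_R$. Since $\mathfrak g=\mathfrak p\oplus\mathfrak h$, this germ contains $g(R_1)$ for all $g\in G$ near the identity and $R_1\in\mathcal V_d$ near $R$.

We shall use two remarks repeatedly.

*Genericity.* The pairs $(S,R)$ with $\dim S=d$ and $R\in\mathbb H(S)$ form a connected real analytic manifold, in which $\mathcal V_d$ is open and dense. A linear map depending analytically on $(S,R)$ has its largest rank generically, that is, on an open set of full measure. One example therefore suffices to bound the generic rank from below. In the example $R$ may have rank less than $d$, with $K=S^\perp$.

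*Normalization.* If $g=\bigotimes_jg_j$ is near the identity, let $h\in H$ be given by $A_j=((g_j^*)^{-1}I)^{1/2}$. Then $hg$ is normalized and near the identity. For unsharp $E$, formula (2) with $T=hg$ gives valid detectors.

Let $\mathcal E$ be the complex span of $I$ and the $\sigma^j_\alpha$. Call a subspace $F$ *free* if $\dim\mathcal EF=(np+1)\dim F$.

**Lemma 8.** *There is a free subspace of dimension 1 if $n\ge4$, of dimension $1+\lceil\sqrt\ell\rceil$ if $n\ge10$, and of twice the latter dimension if $n\ge16$.*

**Proof.** Every nonzero $A\in\mathcal E$ has rank at least $D/q$. Indeed, if $A$ is not scalar, we may write $A=A_1\otimes I+I\otimes A_2$ with $A_1$ a nonscalar matrix on one particle. In a basis where $A_1$ has a nonzero off-diagonal entry, the corresponding block of $A$ is invertible.

If $F$ is free, a vector $v$ extends it to a larger free subspace unless $Av\in\mathcal EF$ for some nonzero $A\in\mathcal E$. Letting $A$ vary projectively, these bad vectors form a set of dimension at most
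$$
np+D-D/q+(np+1)\dim F .
$$
By induction, a free subspace of dimension $s$ exists whenever $s(np+1)\le q^{n-1}$.

Now $(\sqrt\ell+2)(np+1)\le n^{3/2}q^4$. Also $n^{3/2}\le2^{n-5}$ for $n\ge10$, and $2n^{3/2}\le2^{n-5}$ for $n\ge16$. This proves the last two claims.

For $s=1$ the condition fails only when $n=4$ and $q\in\{2,3\}$. For $q=3$, take $\sum_{x,y\in\mathbb Z_3}|x,y,x+y,x+2y\rangle$, whose two-particle marginals are maximally mixed.

For $q=2$, take $\psi$ in the space fixed by $\sigma_x^{\otimes4}$ and $\sigma_z^{\otimes4}$. The vector $\psi$ and the three families $(\sigma^j_a\psi)_j$ lie in four different joint eigenspaces of these two operators. The space has the basis $|x\rangle+|\bar x\rangle$, $x\in\{0000,0011,0101,0110\}$, where the bar flips all bits. The $\sigma^j_z\psi$ are independent when the four coordinates of $\psi$ are nonzero, because their signs form a Hadamard matrix. The space is invariant under the simultaneous cyclic permutation of the axes, so a generic $\psi$ works for all three families. $\square$

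**Lemma 9.** *Let $n\ge4$ and $k\ge1$. For generic vectors $u_{j\alpha}\in\mathbb C^k$, $j\le n$, $\alpha\le p$, the $\ell$ matrices $u_{j\alpha}u_{j\beta}^\dagger$ span a space of dimension $\min(\ell,k^2)$.*

**Proof.** We use a dimension count of the kind familiar for quiver representations [13]. A complex polynomial in $(u,v)$ which vanishes for $v=\bar u$ is zero. So we may replace $u_{j\beta}^\dagger$ by $v_{j\beta}^T$, with independent $v_{j\beta}$. Collect the vectors into $k\times p$ matrices $U_j,V_j$. The codimension of the span is the dimension of
$$
\{M\in\mathbb C^{k\times k}:U_j^TMV_j=0\text{ for all }j\}.
$$
Let $e$ be its generic value. Clearly $e\ge\max(0,k^2-\ell)$.

The variety of all solutions $(M,U,V)$ has dimension at least $e+2nkp$. We stratify it by $t={\rm rank}\,M$. Such matrices $M$ form a set of dimension $t(2k-t)$. For fixed $M$, the condition on $(U_j,V_j)$ reads $A^TB=0$, where $A,B\in\mathbb C^{t\times p}$ are surjective linear images of $U_j,V_j$. The solutions with ${\rm rank}\,A=f\le\min(t,p)$ have codimension
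$$
(t-f)(p-f)+pf=pt-f(t-f).
$$
This is at least $\gamma(t)$, where $\gamma(t)=pt-t^2/4$ for $t\le2p$ and $\gamma(t)=p^2$ for $t\ge2p$. Therefore $e\le\max_{t\ge0}\varphi(t)$, with $\varphi(t)=t(2k-t)-n\gamma(t)$.

For $t\ge2p$ we have $\varphi(t)\le k^2-\ell$. On $[0,2p]$ the function $\varphi$ is convex, because $n\ge4$, and $\varphi(0)=0$. Hence $e\le\max(0,k^2-\ell)$. $\square$

**Proof of Proposition 2.** Let $\psi$ span a free subspace. Its one-particle marginals are invertible, so $\psi\psi^\dagger$ is concise. Suppose $k\ge1$, and take a generic linear map $\pi:\mathbb C^D\to\mathbb C^k$ with $\pi\psi=0$. It is onto, and the vectors $\pi\sigma^j_\alpha\psi$ are generic by freeness. Put $S=\ker\pi$ and $R=\psi\psi^\dagger$. Since $\pi=\pi Q$ is an isomorphism on $K$, Lemma 9 gives ${\rm rank}\,\mu_R=\min(\ell,k^2)$. We conclude by genericity. $\square$

A *family* on a nonempty open set $\mathcal U\subset\mathcal V_d$ is a smooth map $R\mapsto T_R\in G$ such that $R'=T_R(R)$ has constant rank $d'\le d$. Primes will denote objects attached to $R'$.

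Families arise as follows. Consider the pairs $(R,T)$ with $R\ge0$ of rank $d$, $T$ normalized and nontrivial, and ${\rm rank}\,T(R)=d'$. They form a semialgebraic set, and every semialgebraic set is a finite union of smooth manifolds [14]. Suppose its projection to $\mathcal V_d$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. A local section is then a family of normalized nontrivial maps.

**Lemma 10.** *In any family, $k'^2-\ell\le k^2-{\rm rank}\,\mu_R$. If $R$ is rigid, then $d'=d$, the matrix $R'$ is rigid, and $T_R$ maps $\mathcal M_R$ onto $\mathcal M_{R'}$.*

**Proof.** Differentiating $R'=T_R(R)$ in a direction $X\in W_R$ gives
$$
T_R(X)+(\dot T\,T_R^{-1})(R')\in W_{R'},\qquad\dot T\,T_R^{-1}\in\mathfrak g. \tag{4}
$$
Also $T_R(\mathfrak g(R))=\mathfrak g(R')$. Hence $T_R(\mathcal T_R)\subset\mathcal T_{R'}$, and
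$$
k'^2-\ell\le k'^2-{\rm rank}\,\mu_{R'}\le k^2-{\rm rank}\,\mu_R .
$$
If ${\rm rank}\,\mu_R=\ell$, then $k'\ge k$ forces equality throughout. Finally,
$$
T_Re^L(R_1)=(T_Re^LT_{R_1}^{-1})(R_1')
$$
lies in $\mathcal M_{R'}$ for $(L,R_1)$ near $(0,R)$, and the two germs have the same dimension. $\square$

**Proof of Theorem 3.** Suppose that part 1 fails. By Fact 1 there is a family with $d'<d$. At a generic point, Lemma 10 and Proposition 2 give $k'^2-\ell\le\max(0,k^2-\ell)$. This is impossible, since $k'>k\ge\lfloor\sqrt\ell\rfloor$.

For part 2, take a generic state $R$ of rank $d_*$, so that $\Phi$ is a submersion at $(0,R)$. Every state $\rho$ near $R$ equals $e^L(R_1)$, with $L$ small and $R_1\ge0$ of rank $d_*$. Normalizing $e^{-L}$ gives an explanation of rank $d_*$. The states near $R$ include a nonempty open set of states of rank $d$. $\square$

The next lemma is the main step. We extend maps in $G$ to complex matrices by linearity. Call such a map *standard* if it is $X\mapsto AXB$ or $X\mapsto AX^TB$.

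**Lemma 11.** *Let $n\ge10$ and $1\le d\le D/2$. Every family on an open subset $\mathcal U$ of $\mathcal V_d$ contains a standard map.*

**Proof.** *Step 1: generic conditions.* We shrink $\mathcal U$ to a connected open set on which the following hold.

(a) $R$ is rigid, and some $\psi\in S$ makes the $np$ vectors $Q\sigma^j_\alpha\psi$ independent.

(b) If $d\ge2$, some $Y\in\mathbb H(S)$ makes $(L,L_1)\mapsto Q[L(Y)+L_1(R)]Q$ injective on $\mathfrak p\times\mathfrak p$.

(c) ${\rm rank}(BQ)>2\ell$ for every nonzero operator $B$ acting on one particle.

For (a) and (b), take a free subspace $F$ with basis $\psi_1,\psi_2$, or only $\psi_1$ if $d=1$. Since $k\ge2np$, we can choose $S\supset F$ with $S\cap\mathcal EF=F$. Then $R=\psi_1\psi_1^\dagger$ is an example. Genericity applies with the analytic choices $\psi=P\psi_1$ and $Y=P\psi_2\psi_2^\dagger P$.

For (c), contract particle $j$ with a nonzero row vector $u\in\mathbb C^q$. This maps $K$ into $\mathbb C^{D/q}$. As $k\ge D/q$, the subspaces $K$ for which this map has rank at most $D/q-q$ have codimension at least $q^2$. The line through $u$ varies in dimension $q-1$. So for generic $K$ the rank exceeds $D/q-q$, for all $u$ and $j$. Take for $u$ a nonzero row of $B$, and note that $D/q\ge3nq^4\ge2\ell+q$.

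*Step 2: the second fundamental form.* The second derivative of a parametrization of $\mathcal M_R$, taken modulo $\mathcal T_R$, is a symmetric bilinear map ${\rm II}$ on $\mathcal T_R$. It does not depend on the parametrization. By Lemma 10, the linear map $T=T_R$ carries ${\rm II}$ to the form ${\rm II}'$ of $\mathcal M_{R'}$.

By the Schur complement formula, one parametrization is
$$
(L,X)\mapsto e^L\big(R+X+QX(R+PXP)^+XQ\big),\qquad L\in\mathfrak p,\ X\in W_R .
$$
We identify the quotient by $\mathcal T_R$ with $\mathbb H(K)/\mu_R(\mathfrak p)$. For $Z=X+L(R)\in\mathcal T_R$ and $X_1\in W_R$, we get
$$
{\rm II}(Z,X_1)=Q\big[XR^+X_1+X_1R^+X+L(X_1)\big]Q\quad\text{modulo }\mu_R(\mathfrak p). \tag{5}
$$
The same formula holds at $R'$. We complexify these spaces and maps, which does not change ranks. We claim that
$$
L\ne0\quad\Longrightarrow\quad w^\dagger\mapsto{\rm II}(Z,\psi w^\dagger)\text{ has rank greater than }\ell. \tag{6}
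$$
Indeed, before taking the quotient, this map sends $w^\dagger$ to
$$
(QXR^+\psi)\,w^\dagger Q+\sum_{j,\alpha,\beta}c^j_{\alpha\beta}\,(Q\sigma^j_\alpha\psi)\,w^\dagger\sigma^j_\beta Q .
$$
Choose $(j,\alpha)$ such that the row $(c^j_{\alpha\beta})_\beta$ is nonzero. By (a), some linear form equals 1 on $Q\sigma^j_\alpha\psi$ and 0 on the other $np-1$ vectors. Applying it on the left gives $w^\dagger BQ$, where $B=\lambda I+\sum_\beta c^j_{\alpha\beta}\sigma^j_\beta\ne0$ for some scalar $\lambda$. By (c) the rank exceeds $2\ell$, and the quotient lowers it by at most $\ell$.

*Step 3: $T(W_R)=W_{R'}$ when $d\ge2$.* Let $Z'\in\mathbb H(S')$. By (5), ${\rm II}'(Z',\cdot)$ vanishes on $W_{R'}$, so it has rank at most $\ell$. By (6), $T^{-1}(Z')$ is an element $X$ of $W_R$.

If $QXR^+s\ne0$ for some $s\in S$, then $w^\dagger\mapsto{\rm II}(X,sw^\dagger)$ has rank at least $k-\ell>\ell$, which is impossible. So $QXP=0$. As $X$ is Hermitian and $QXQ=0$, it lies in $\mathbb H(S)$. Comparing dimensions, $T(\mathbb H(S))=\mathbb H(S')$.

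Now let $Z'\in W_{R'}$ be arbitrary, and write $Z=T^{-1}(Z')=X+L(R)$. With $Y$ as in (b), we have $T(Y)\in\mathbb H(S')$, hence ${\rm II}'(Z',T(Y))=0$ and ${\rm II}(Z,Y)=0$. By (5) this means $QL(Y)Q\in\mu_R(\mathfrak p)$, and (b) gives $L=0$. Thus $T^{-1}(W_{R'})\subset W_R$, and the dimensions agree.

*Step 4: the same conclusion when $d=1$.* Here $R=\pm\psi\psi^\dagger$ and $R'=\pm\phi\phi^\dagger$. The form ${\rm II}'$ vanishes identically on $\{\phi w^\dagger\}$. So ${\rm II}$ vanishes identically on the $D$-dimensional space $\mathcal Y=T^{-1}\{\phi w^\dagger\}$, and likewise on $\mathcal Y^\dagger$. It suffices to show that one of these two spaces lies in the complexified $W_R$, since the other then does too.

The intersection $\mathcal Y_0=\mathcal Y\cap W_R$ has dimension at least $D-\ell$. Write its elements as $X=\lambda\psi\psi^\dagger+v\psi^\dagger+\psi w^\dagger$, with $v,w\in K$. By (5), ${\rm II}(X,X)=0$ means $vw^\dagger\in\mu_R(\mathfrak p)$. So $v=0$, or $w=0$, or both vectors lie in the span of the $Q\sigma^j_\alpha\psi$.

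Each alternative defines a subspace, so one of them holds on all of $\mathcal Y_0$. The third is excluded, because $2np+1<D-\ell$. Replacing $\mathcal Y$ by $\mathcal Y^\dagger$ if necessary, we may assume $v=0$. Then $\mathcal Y_0$ has codimension at most $\ell$ in $\{\psi w^\dagger\}$. For $Z\in\mathcal Y$, the map ${\rm II}(Z,\cdot)$ vanishes on $\mathcal Y_0$. By (6), $Z\in W_R$.

*Step 5: conclusion.* We now know that $T_R(W_R)=W_{R'}$ throughout $\mathcal U$. By (4), $(\dot TT_R^{-1})(R')\in W_{R'}$. Since $R'$ is rigid, $\dot TT_R^{-1}\in\mathfrak h$. Fixing $R_0\in\mathcal U$, we obtain $T_R\in H\,T_{R_0}$ for all $R\in\mathcal U$. So the single map $T_{R_0}$ sends all of $\mathcal U$ to matrices of rank $d$.

The set $\mathcal U$ is Zariski dense in the irreducible variety of complex matrices of rank at most $d$. Hence $T_{R_0}$ maps this variety onto itself. For $1\le s<D$, the singular locus of $\{{\rm rank}\le s\}$ is $\{{\rm rank}\le s-1\}$ [15]. By descending induction, $T_{R_0}$ preserves rank one. The theorem of Marcus and Moyls [16] states that an invertible linear map of the complex square matrices which preserves rank one is standard. $\square$

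**Proof of Theorem 4, part 1.** First observe that a normalized standard map is trivial. Its adjoint is standard and fixes $I$, so it is an automorphism or an anti-automorphism of the matrix algebra. Restricting to one particle, the $T_j^*$ are all automorphisms or all anti-automorphisms. They preserve Hermitian matrices, so they are unitary conjugations, all composed with transposition in the second case.

Suppose the statement fails. By Fact 1 there is a family of normalized nontrivial maps on some $\mathcal U\subset\mathcal V_d$. Since $k^2>\ell$, we may assume that all $R\in\mathcal U$ are rigid. If $d\le D/2$, Lemma 11 gives a contradiction. For $d>D/2$ we shall construct a family on $\mathcal V_k$.

For $R\in\mathbb H(S)$ and $N\in\mathbb H(S^\perp)$, let $b(R,N)$ be the linear form $L\mapsto{\rm Tr}(N\,L(R))$ on $\mathfrak p$. For $R\in\mathcal V_d$,
$$
\mathcal T_R^\perp=\{N\in\mathbb H(K):b(R,N)=0\}.
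$$
The map $b(\cdot,N):\mathbb H(S)\to\mathfrak p^*$ is onto if and only if the $\ell$ matrices $P\sigma^j_\beta N\sigma^j_\alpha P$ are independent.

*Claim: for generic $R$, some $N\in\mathcal T_R^\perp$ makes $b(\cdot,N)$ onto.*

Take a free subspace $F=\mathbb C\psi\oplus F_1$ with $\dim F_1=\lceil\sqrt\ell\rceil$. By Lemma 9, there is a surjection $\pi:\mathbb C^D\to\mathbb C^k$ vanishing on $F$ such that the vectors $u_{j\alpha}=\pi\sigma^j_\alpha\psi$ give independent matrices $u_{j\alpha}u_{j\beta}^\dagger$. Since $k^2>\ell$, some Hermitian $N_0\ne0$ is orthogonal to all of them.

Now vary $\pi$, keeping it zero on $F$ and keeping the $u_{j\alpha}$ fixed. By freeness, the restrictions $U_{j\alpha}$ of $\pi\sigma^j_\alpha$ to $F_1$ remain arbitrary. Choose $v$ with $v^\dagger N_0v\ne0$, and put $U_{j\alpha}=v\,x_{j\alpha}^\dagger$ with generic $x_{j\alpha}\in F_1$. The matrices
$$
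U_{j\beta}^\dagger N_0U_{j\alpha}=(v^\dagger N_0v)\,x_{j\beta}x_{j\alpha}^\dagger
$$
are then independent, by Lemma 9. So a generic $\pi$ in our affine space is both surjective and makes these matrices independent. For such a $\pi$, put
$$
S_*=\ker\pi,\qquad R_*=\psi\psi^\dagger,\qquad N_*=\pi^\dagger N_0\pi .
$$
At this point $\mu_{R_*}$ is injective, $b(R_*,N_*)=0$, and $b(\cdot,N_*)$ is onto.

To pass to generic $R$, fix a scalar product on $\mathfrak p$, write $\mu=\mu_R$, and let ${\rm adj}$ denote the adjugate. Define
$$
N(S,R)=\big[\det(\mu^*\mu)\,{\rm id}-\mu\,{\rm adj}(\mu^*\mu)\,\mu^*\big](QN_*Q).
$$
This matrix is analytic in $(S,R)$, lies in $\mathbb H(K)$, and is annihilated by $\mu^*$. At $(S_*,R_*)$ it is a nonzero multiple of $N_*$. The claim follows by genericity.

Take $R_0\in\mathcal U$, with kernel $K_0$, and $N_1$ as in the claim. For $(K,N)$ near $(K_0,N_1)$, with $N\in\mathbb H(K)$, project $R_0$ orthogonally on the kernel of $b(\cdot,N)$ in $\mathbb H(K^\perp)$. Since $b(\cdot,N)$ remains onto, this projection is smooth in $(K,N)$ and lies in $\mathcal U$. The nearby $N$ of rank $k$ determine $K$ and form a nonempty open subset of $\mathcal V_k$. On it we have a smooth map $N\mapsto R(N)\in\mathcal U$ with $N\perp\mathcal T_{R(N)}$.

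Put $\tilde T_N=(T_{R(N)}^*)^{-1}\in G$. By Lemma 10, $\tilde T_N(N)$ is orthogonal to $\mathcal T_{R(N)'}$, and hence to $W_{R(N)'}$. It is therefore supported on the kernel of $R(N)'$, and has rank at most $k$. On the open set where this rank is largest, $\tilde T$ is a family. Since $1\le k<D/2$, Lemma 11 shows that some $\tilde T_N$ is standard. Then $T_{R(N)}$ is standard and normalized, hence trivial, which is a contradiction. $\square$

**Proof of Theorem 4, part 2.** Suppose first that $k^2<\ell$. For generic $\rho$, the map $\Phi$ is a submersion at $(0,\rho)$. Its fibre over $\rho$ is locally a manifold of dimension $\ell-k^2>0$, whose points $(L,e^{-L}(\rho))$ are determined by $L$. Normalizing $e^{-L}$ gives an explanation of rank $d$. Trivial maps near the identity lie in $H$, and $(h,L)\mapsto he^{-L}$ is locally injective. So distinct small $L$ give inequivalent explanations.

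It remains to treat $k^2=\ell$. Then $n$ is a square, so $n\ge16$. Let $\Theta$ be the transposition of particle 1. We shall find a state $R$ such that $\mu_R$ is bijective and both $R$ and $\Theta(R)$ are positive semidefinite of rank $d$.

Take a free subspace $K\oplus K'$ with $\dim K=\dim K'=k$. Write bases of $K$ and $K'$ together as $\sum_{x=1}^q|x\rangle\otimes e_{x,i}$, $i\le2k$. By freeness the $e_{x,i}$ are independent. Let $C$ be an invertible matrix on particles $2,\dots,n$ which makes them orthonormal, and let $\Pi,\Pi'$ be the projectors on $CK$ and $CK'$.

Each of these projectors is a sum of $k$ maximally entangled projectors on orthogonal blocks. Hence $\Theta(\Pi)$ and $\Theta(\Pi')$ have norm $1/q$. Moreover, the ranges of $\Pi$ and $\Theta(\Pi)$ are orthogonal to those of $\Pi'$ and $\Theta(\Pi')$. Therefore
$$
R_1=C^\dagger(I-\Pi-\Theta(\Pi'))C,\qquad\Theta(R_1)=C^\dagger(I-\Theta(\Pi)-\Pi')C
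$$
are positive semidefinite, with kernels $K$ and $K'$.

By freeness, we can choose $\psi$ orthogonal to $K$ and to $\mathcal EK'$, with prescribed vectors $Q\sigma^j_\alpha\psi\in K$. Choose them as in Lemma 9. The range of $\Theta(\psi\psi^\dagger)$ lies in $\mathcal E\psi$, which is orthogonal to $K'$. So for small $t>0$, both $R=R_1+t\psi\psi^\dagger$ and $\Theta(R)$ are positive semidefinite of rank $d$. The determinant of $\mu_R$ is a nonzero polynomial in $t$, so we can make $\mu_R$ bijective. We rescale $R$ to trace one.

For every state $\rho$ of rank $d$ near $\Theta(R)$, we can now write $\Theta(\rho)=e^L(R_2)$, with $L$ small and $R_2\ge0$ of rank $d$. The normalized map $T=he^{-L}\Theta$ is close to $\Theta$. As transposition preserves positive definiteness on one particle, (2) is an explanation of rank $d$. The trivial maps form a compact set which does not contain $\Theta$, so $T$ is nontrivial. $\square$

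**Proof of Proposition 5.** Part 1 follows from (1) by factorizing the average over the particles. For part 3, $\det\Lambda_E(\rho)$ is a polynomial in $E$. It is nonzero when all effects equal $I/2$, since then $\tau=I/2^n$.

For part 2 we use a pointwise version of a variance bound in [17]. Expand $A=\sum_{\mathbf b}A_{\mathbf b}\sigma_{\mathbf b}$ in the Pauli basis, so that $\|A\|_F^2=2^n\sum_{\mathbf b}A_{\mathbf b}^2$. For $J\subset\{1,\dots,n\}$, let $\mathbf a_J$ agree with $\mathbf a$ on $J$ and equal $I$ elsewhere. Then
$$
{\rm Tr}(A\hat\rho)=\frac1{3^nm}\sum_{\mathbf a,i}f_{\mathbf a}(\mathbf r^{\mathbf a,i}),\qquad f_{\mathbf a}(\mathbf r)=\sum_J3^{|J|}A_{\mathbf a_J}\prod_{j\in J}r_j .
$$
Since $\sum_J3^{|J|}=4^n$, the Cauchy–Schwarz inequality gives
$$
\sum_{\mathbf a}\max_{\mathbf r}f_{\mathbf a}(\mathbf r)^2\le4^n\sum_{\mathbf a,J}3^{|J|}A_{\mathbf a_J}^2=12^n\sum_{\mathbf b}A_{\mathbf b}^2=6^n\|A\|_F^2 .
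$$
Hoeffding's inequality concludes the proof. $\square$

**Proof of Theorem 6.** We follow the usual argument for rank penalties [1, 18], with a net in place of the operator norm. Below, $C$ denotes absolute constants. Put $\Delta=\hat\rho-\tau$, so that $\|\Delta\|_F\le C^n$.

Write $R=BB^\dagger$ with $B$ of size $2^n\times s$. Then $\mathcal F_s$ is the image of a subset of $[-1,1]^{2s2^n+12n}$ under a $C^n$-Lipschitz map. So it has a net of logarithmic cardinality at most $Cs2^n(n+\log m)$, whose mesh $\delta$ satisfies $\delta^2\le1/m$ and $\delta\|\Delta\|_F\le1/m$.

Apply Proposition 5 to $F_0-\tau$, for all $s$ and all net points $F_0$, with
$$
x_s=Cs2^n(n+\log m)+2s+\log(1/\varepsilon).
$$
With probability at least $1-\varepsilon$, for all $s$ and $F\in\mathcal F_s$,
$$
2|{\rm Tr}\,\Delta(F-\tau)|\le2\sqrt{2vx_s}\,(\|F-\tau\|_F+\delta)+\frac2m\le\frac12\|F-\tau\|_F^2+6vx_s+\frac3m .
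$$
For $C_0$ large, $6vx_s+3/m\le\nu s/2$. With $\hat F=\Lambda_{\hat E}(\hat R)$, definition (3) gives
$$
\|\hat F-\tau\|_F^2+\nu\hat d\le\|F-\tau\|_F^2+\nu s+2{\rm Tr}\,\Delta(\hat F-\tau)-2{\rm Tr}\,\Delta(F-\tau).
$$
Bounding both traces as above yields $\|\hat F-\tau\|_F^2\le3\|F-\tau\|_F^2+3\nu s$. $\square$

**Proof of Corollary 7.** We have $\|\Delta\|_F=O_{\mathbb P}(m^{-1/2})$. Comparison with the true pair in (3) gives
$$
\|\hat F-\hat\rho\|_F^2+\nu\hat d\le\|\Delta\|_F^2+\nu d .
$$
Since $m\nu\to\infty$, we get $\mathbb P(\hat d\le d)\to1$. Since $\nu\to0$, we get $\hat F\to\tau$ in probability. By Theorem 3, $\tau$ lies outside the compact set $\mathcal F_{d-1}$. This proves part 1.

On the event $\hat d=d$, we have $\|\hat F-\tau\|_F\le2\|\Delta\|_F$. By Theorem 4 and compactness, we may replace $(\hat R,\hat E)$ by an equivalent pair which tends to $(\rho,E)$ in probability. Write
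$$
\Lambda_{E,j}^{-1}\Lambda_{\hat E,j}(X)=e^{L_j}(A_jXA_j^\dagger),
$$
with $L=\sum_jL_j\in\mathfrak p$ small and each $A_j$ near $I$. With $A=\bigotimes_jA_j$,
$$
\Phi(L,A\hat RA^\dagger)=\Lambda_E^{-1}(\hat F)=\rho+O(\|\Delta\|_F).
$$
Almost every $\rho$ is rigid, so $\Phi$ is an immersion at $(0,\rho)$. Hence $L$ and $A\hat RA^\dagger-\rho$ are $O(\|\Delta\|_F)$. Since $\Lambda_{E,j}^{-1}\Lambda_{\hat E,j}$ preserves the trace, $A_j^\dagger A_j=I+O(\|\Delta\|_F)$. Changing bases by the unitary polar factors of the $A_j$ brings $(\hat R,\hat E)$ within $O(\|\Delta\|_F)$ of $(\rho,E)$. $\square$
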